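# Nearly sharp evaluation bounds for solving order-convex matrix equations of Z-type from below

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how many evaluations of $F$ and $F'$ are needed to approximate the minimal solution $S$ of an order-convex matrix equation $F(X)=0$ in $N$ unknowns. We assume that $F(X_0)>0\ge F(Y_0)$ and that $-F'$ is a bounded Z-matrix on $[X_0,Y_0]$. The function need not be convex or smooth, and the derivative at $S$ may be singular. The task is to find a point between $S$ and the minimal solution of $F(X)=\varepsilon F(X_0)$. We give a relaxed Newton method with memory which does this with $O(N\log(eN)\log(2\kappa/\varepsilon))$ evaluations, where $\kappa$ is a ratio of scales that involves no inverse of the derivative. We also show that every method which stays below $S$ needs $(1-o(1))N\log(\kappa/\varepsilon)/\log N$ evaluations in the worst case, when $4\le\kappa\le1/\varepsilon$, $N\to\infty$, and $\log(1/\varepsilon)/\log N\to\infty$. If $F'$ is monotone nondecreasing, then the Newton method, whenever it is defined, attains this lower bound with the same leading constant. Only evaluations are counted, not the work between them.

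**Keywords** Order-convex function · Nonlinear matrix equation · Relaxed Newton method · Z-matrix · Evaluation complexity

**Mathematics Subject Classification** 65H10 · 65Y20

## 1 Introduction

We first fix the notation. Inequalities between matrices are entrywise, and $X,Y$ are *comparable* if $X\le Y$ or $Y\le X$. We write $[X,Y]=\{Z:X\le Z\le Y\}$, and $X\wedge Y$ for the entrywise minimum. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. The operator vec identifies $\mathbb R^{m\times n}$ with $\mathbb R^N$, $N=mn$, so a derivative is an $N\times N$ matrix. The $i$th entry of $X$ is $[X]_i$, the vector of ones is $\mathbf 1$, $\|\cdot\|$ is the maximum norm or its operator norm, and logarithms are natural.

A function is *order convex* if the convexity inequality holds for comparable pairs of points. Such functions appear in nonsymmetric algebraic Riccati equations (Guo 2001; Guo and Higham 2007), Markovian binary trees (Hautphenne et al. 2008), matrix polynomial equations of stochastic models (Seo and Kim 2014), and dynamic programming (Puterman and Brumelle 1979). The monotone convergence theory of the Newton method goes back to Baluev (1952), Vandergraft (1967), and Ortega and Rheinboldt (2000).

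Benner and Byers (1998) and Higham and Kim (2001) accelerated the Newton method by line searches. Seo and Seo (2020) observed that a line search may destroy the sign conditions on which monotone convergence rests. They proved a monotone Newton theorem for singular solutions, and they extended the relaxed Newton method of Seo and Kim (2014) to order-convex equations with a monotone derivative. In their experiments, relaxation saves a moderate fraction of the iterations. This raises two questions. How much can any such acceleration save? What can be achieved from order convexity itself, without a monotone derivative?

We use the following hypothesis throughout.

**(A)** $F:[X_0,Y_0]\to\mathbb R^N$ satisfies $F(X_0)>0\ge F(Y_0)$. For each $X$, a matrix $F'[X]$ with $\|F'[X]\|\le L$ is given such that
$$F(Y)\ge T_X(Y):=F(X)+F'[X](Y-X)\quad\text{for all }Y\text{ comparable with }X.\tag{1.1}$$

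For a Gâteaux differentiable function and its derivative, (1.1) is equivalent to order convexity (Ortega and Rheinboldt 2000, Theorem 13.3.2). We do not require differentiability. We put
$$A[X]=-F'[X],\qquad \kappa(F)=\frac{L\,\|Y_0-X_0\|}{\min_i[F(X_0)]_i},$$
and consider two classes of equations, defined by (A) and one of the following conditions.

**(Z)** $A[X]$ is a Z-matrix for all $X$.

**(M)** $F'[\,\cdot\,]$ is monotone nondecreasing, and $A[X]$ has a nonnegative inverse whenever $F(X)>0$.

In both classes, $F(X)=\varepsilon F(X_0)$ has a minimal solution $S_\varepsilon$ in $[X_0,Y_0]$ for $0\le\varepsilon\le1$. As $\varepsilon\downarrow0$, it increases to $S=S_0$ (Lemma 2.2).

**Definition 1.1** A point $X$ is an *$\varepsilon$-solution* if $S_\varepsilon\le X\le S$. An *evaluation* at $X$ returns $F(X)$ and $F'[X]$. A *method from below* for a class of equations makes its first evaluation at $X_0$. It chooses every further point from the earlier answers in any way, possibly at random. For each equation of the class, all of its points, including the output, must lie in $[X_0,S]$.

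The pure and relaxed Newton methods are methods from below. So is every method that is not told $Y_0$ and never leaves the domain of $F$, because the hypotheses remain true when $Y_0$ is replaced by $S$.

Let $C_Z(N,\kappa,\varepsilon)$ be the least number of evaluations with which a method from below finds an $\varepsilon$-solution of every equation in the class (Z) with $\kappa(F)\le\kappa$. Define $C_M(N,\kappa,\varepsilon)$ in the same way. Our main result is the following.

**Theorem 1.2** *Let $N\ge1$, $\kappa\ge4$, and $0<\varepsilon<1$. Then the following hold.*

1. $C_Z\le120\,N\log(eN)\log(2\kappa/\varepsilon)+2$.
2. $C_M\le(N/\log\theta+2\theta)\log(2\kappa/\varepsilon)+1$ *for every $\theta>1$.*
3. *Both $C_Z$ and $C_M$ are at least $N\nu$, where*
$$\nu=\min\left\{\log\frac1{3N\varepsilon},\ \frac{\log(\kappa/(12N\varepsilon))}{\log(e(N+1))}\right\}.\tag{1.2}$$

*In particular, if $\kappa\le1/\varepsilon$, $N\to\infty$, and $\log(1/\varepsilon)/\log N\to\infty$, then*
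$$C_M=(1+o(1))\frac{N\log(\kappa/\varepsilon)}{\log N},\qquad (1-o(1))\,C_M\le C_Z\le O(\log^2N)\,C_M.\tag{1.3}$$

The three parts are Theorems 4.4, 3.1, and 3.2, and (1.3) follows by taking $\theta=N/\log^2N$. The bound in part 2 also holds for the pure Newton method whenever its inverses exist and are nonnegative. So, in the regime of (1.3), no relaxation improves the leading term of the worst case in the class (M).

The class (Z) is different. It contains the Bellman equations of discounted Markov decision processes, for which the Newton method is policy iteration (Puterman and Brumelle 1979). This can take exponentially many steps on data of polynomial length (Fearnley 2010; Hollanders et al. 2012). Part 1 shows that another method needs only a number of evaluations nearly linear in $N$.

Let us compare part 1 with earlier bounds. For convex problems, the center of gravity method needs $O(N)$ evaluations per digit (Levin 1965; Newman 1965). It does not apply here, since a tangent plane at a point incomparable with $S$ may cut off $S$. Esparza et al. (2010), Etessami et al. (2012), and Stewart et al. (2013) bounded the number of Newton steps for polynomial systems with nonnegative coefficients. Their bounds concern the distance to $S$ and use the polynomial structure. Gawlitza and Seidl (2012) studied order-concave monotone operators, with algorithms that call convex optimization in special cases.

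Contractions in the maximum norm can be solved with polynomially many evaluations (Chen et al. 2024) and, by a recent result of OpenAI, in polynomial time (see Fearnley 2026). If $Y_0$ is known, the variables $\log[Y_0-X]_i$ relate the class (Z) to nonexpansive maps in that norm. However, those algorithms evaluate throughout a given box, whereas our method needs no upper solution and stays below $S$.

We will use two known facts.

**Theorem 1.3** (Guo and Higham 2007, Theorem 2.1) *A Z-matrix $A$ has a nonnegative inverse if and only if $Av>0$ for some $v>0$.*

**Theorem 1.4** (Grünbaum's inequality; Lovász and Vempala 2007, Lemma 5.12) *For a probability measure on $\mathbb R^N$ with a log-concave density, every closed half-space containing the mean has measure at least $1/e$.*

The paper is organized as follows. Section 2 collects the properties of order-convex functions that we need. Section 3 treats the Newton method and the lower bound. Section 4 presents the relaxed Newton method with memory, and examples are given in Sect. 4.1.

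## 2 Order-convex functions

Let $D$ be the diagonal matrix with diagonal $F(X_0)$, and let $\beta=\min_i[F(X_0)]_i$. We may replace $F$ by $X\mapsto D^{-1}F(X_0+(\beta/L)X)$. This preserves (A), (Z), and (M), and all iterations below are invariant under it. Hence, in the proofs of the upper bounds, we assume that
$$X_0=0,\qquad F(0)=\mathbf 1,\qquad\|F'[X]\|\le1,\qquad Y_0\le\kappa\mathbf 1,\tag{2.1}$$
where $\kappa\ge\kappa(F)$. Since $\mathbf 1\le A[0]Y_0$, we have $\kappa\ge1$.

For $X\le Y$, (1.1) gives
$$F'[X](Y-X)\le F(Y)-F(X)\le F'[Y](Y-X).\tag{2.2}$$
Comparing two arbitrary points with their minimum, we see that $F$ is Lipschitz continuous.

**Lemma 2.1** *Suppose that (A) and (Z) hold.*

1. *If $F(X)>0$, then $A[X]$ has a nonnegative inverse.*
2. *For each $X$ and $B$, the set $\{Z\in\mathbb R^N:T_X(Z)\le B\}$ is closed under $\wedge$.*

*Proof* By (1.1), $A[X](Y_0-X)\ge F(X)-F(Y_0)>0$. Thus, Theorem 1.3 applies with $v=Y_0-X+\delta\mathbf 1$ for a small $\delta>0$.

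For (2), let $Z,Z'$ lie in the set, fix $i$, and suppose that $[Z]_i\le[Z']_i$. Passing from $Z$ to $Z\wedge Z'$ leaves the $i$th entry unchanged and does not increase the others. The off-diagonal entries of $F'[X]$ are nonnegative, so $[T_X(Z\wedge Z')]_i\le[T_X(Z)]_i\le[B]_i$. □

Part (2) is the classical least element property of Cottle and Veinott (1972). The next lemma is the usual monotone Newton argument, applied to a shifted equation.

**Lemma 2.2** *Suppose that (A), (2.1), and either (Z) or (M) hold. For $0<\varepsilon\le1$, the iteration*
$$V_0=0,\qquad V_{k+1}=V_k+A[V_k]^{-1}(F(V_k)-\varepsilon\mathbf 1)\tag{2.3}$$
*is well defined and monotone nondecreasing, and*
$$F(V_k)\ge\varepsilon\mathbf 1,\qquad \mathbf 1\le A[V_k]^{-1}\mathbf 1\le(\kappa/\varepsilon)\mathbf 1.\tag{2.4}$$
*Its limit $S_\varepsilon$ is the least element of $\Omega_\varepsilon=\{X\in[0,Y_0]:F(X)\le\varepsilon\mathbf 1\}$, and $F(S_\varepsilon)=\varepsilon\mathbf 1$. As $\varepsilon\downarrow0$, $S_\varepsilon$ increases to the least element $S$ of $\Omega_0$, and $F(S)=0$.*

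*Proof* Suppose that $F(V_k)\ge\varepsilon\mathbf 1$ and that $V_k\le Y$ for all $Y\in\Omega_\varepsilon$. This is true for $k=0$. Then $A[V_k]^{-1}\ge0$ exists, and $V_{k+1}\ge V_k$. For $Y\in\Omega_\varepsilon$,
$$A[V_k](Y-V_k)\ge F(V_k)-F(Y)\ge F(V_k)-\varepsilon\mathbf 1,$$
so $V_{k+1}\le Y$. Moreover, $F(V_{k+1})\ge T_{V_k}(V_{k+1})=\varepsilon\mathbf 1$. This completes the induction.

The bounds on $A[V_k]^{-1}\mathbf 1$ follow from $A[V_k]\mathbf 1\le\mathbf 1$ and $A[V_k](Y_0-V_k)\ge\varepsilon\mathbf 1$. The sequence is bounded by $Y_0$, so it converges, and $F(V_k)-\varepsilon\mathbf 1=A[V_k](V_{k+1}-V_k)\to0$. The last assertion follows from the continuity of $F$ and from $\Omega_0\subset\Omega_{\varepsilon'}\subset\Omega_\varepsilon$ for $\varepsilon'\le\varepsilon$. □

In particular, a point $X\in[X_0,S]$ with $F(X)\le\varepsilon F(X_0)$ is an $\varepsilon$-solution.

## 3 The Newton method for a function with a monotone derivative

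For a scalar equation, each Newton step substantially reduces either the residual or the slope (Radzik 1992). We use a vector form of this alternative, with weights similar to the cone vectors of Esparza et al. (2010).

**Theorem 3.1** *Suppose that (A) and (M) hold and $\kappa(F)\le\kappa$. Let $0<\varepsilon<1$, $\theta>1$, and*
$$k\ge\left(\frac N{\log\theta}+2\theta\right)\log\frac{2\kappa}\varepsilon.\tag{3.1}$$

1. *The $k$th Newton iterate from $X_0$ for the equation $F(X)=\frac\varepsilon2F(X_0)$ is an $\varepsilon$-solution.*
2. *Let $X_0,X_1,\dots\in[X_0,S]$ satisfy $F(X_j)\ge0$, $A[X_j]^{-1}\ge0$, and $X_{j+1}\ge X_j+A[X_j]^{-1}F(X_j)$ for all $j$. Then $X_k$ is an $\varepsilon$-solution.*

Part (2) covers the pure Newton method whenever its inverses exist and are nonnegative. It also covers the relaxed method under the hypotheses of Seo and Seo (2020, Theorem 4.2), provided that (A) holds.

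*Proof* Assume (2.1), and let $V_j$ be given by (2.3) with $\varepsilon/2$ in place of $\varepsilon$. Put
$$A_j=A[V_j],\qquad H_j=V_{j+1}-V_j,\qquad w_j=A_j^{-1}\mathbf 1,\qquad\omega=2\kappa/\varepsilon.$$
By (M), $A_j-A_{j+1}\ge0$, so
$$w_{j+1}-w_j=A_{j+1}^{-1}(A_j-A_{j+1})w_j\ge0.\tag{3.2}$$
By (2.4), $\mathbf 1\le w_j\le\omega\mathbf 1$.

Let $\sigma_j=\max_i[H_j]_i/[w_j]_i$. Then $\sigma_0\le1$. From (2.2),
$$A_{j+1}H_{j+1}=F(V_{j+1})-\tfrac\varepsilon2\mathbf 1\le(A_j-A_{j+1})H_j\le\sigma_j(A_j-A_{j+1})w_j.$$
Together with (3.2), this gives $H_{j+1}\le\sigma_j(w_{j+1}-w_j)$. Therefore
$$\sigma_{j+1}\le\left(1-\frac1{\theta_j}\right)\sigma_j,\qquad\text{where }\theta_j=\max_i\frac{[w_{j+1}]_i}{[w_j]_i}\ge1.$$

Since $\prod_{j<k}\theta_j\le\prod_i[w_k]_i/[w_0]_i\le\omega^N$, at most $N\log\omega/\log\theta$ of these numbers exceed $\theta$. By (3.1), at least $2\theta\log\omega$ of them are at most $\theta$. Hence $\sigma_k\le\omega^{-2}$, and
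$$F(V_k)-\tfrac\varepsilon2\mathbf 1=A_kH_k\le\sigma_k\omega\mathbf 1\le\tfrac\varepsilon2\mathbf 1.$$
Since $V_k\le S$, this proves (1).

For (2), it suffices to show that $X_j\ge V_j$ for all $j$. If this holds for $j$, then $A[X_j]\le A_j$, so $A[X_j]^{-1}\ge A_j^{-1}$. Using $F(X_j)\ge0$ and (1.1), we obtain
$$X_{j+1}\ge X_j+A_j^{-1}F(X_j)\ge X_j+A_j^{-1}T_{V_j}(X_j)=V_j+A_j^{-1}F(V_j)\ge V_{j+1}.\qquad\square$$

For the lower bound, we construct equations that a method can distinguish only one at a time, in the manner of Nemirovsky and Yudin (1983). Each unknown amplifies a small residual in several stages and then passes it to the next unknown.

**Theorem 3.2** *Let $\kappa\ge4$ and $0<\varepsilon<1$, and suppose that $\nu$ in (1.2) is nonnegative. There is a finite family of smooth, entrywise convex functions satisfying (A), (Z), (M), and $\kappa(F)\le\kappa$ with the following property. Every method from below for this family needs more than $N\nu$ evaluations to find an $\varepsilon$-solution of one fixed member.*

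*Proof* Put $d=\lfloor\nu\rfloor$ and $q=N+1$. For $1\le j\le N$ and $0\le l\le d+1$, define
$$r_j=3N\varepsilon e^d(N/q)^{d(j-1)},\qquad t_{j,l}=1+r_j\sum_{i=0}^{l-1}N^i.$$
By (1.2), $r_1\le1$ and $r_1q^d\le\kappa/4$.

Number the pairs $(j,l)$ with $0\le l\le d$ by $k=(j-1)(d+1)+l$. Thus $0\le k\le K:=N(d+1)-1$. Write $t^+=\max\{t,0\}$ and let $e_j$ be the $j$th unit vector. For $k<K$, define
$$G_k(X)=\begin{cases}Nq^{-l-1}\,([X]_j-t_{j,l})^+\,e_j,&l<d,\\ q^{-d}\,([X]_j-t_{j,d})^+\,e_{j+1},&l=d.\end{cases}$$
For $0\le k\le K$, put
$$\bar F_k(X)=\mathbf 1+r_1e_1-X+\sum_{i<k}G_i(X),$$
$$B_k=(t_{1,d+1},\dots,t_{j-1,d+1},\ t_{j,l+1},\ 1,\dots,1)^T.$$
Set $B_{-1}=\mathbf 1$. The sequence $B_k$ is nondecreasing, and
$$[B_{k-1}]_j=t_{j,l}.\tag{3.3}$$

We first show that $\bar F_k(B_k)=0$. This is clear in the rows $i>j$. In a row $i$ with $2\le i\le j$, the term that depends on the preceding unknown equals
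$$q^{-d}(t_{i-1,d+1}-t_{i-1,d})=(N/q)^dr_{i-1}=r_i.$$
So it suffices to show that $\varphi_p(t_{i,p+1})=0$ for $1\le i\le N$ and $0\le p\le d$, where
$$\varphi_p(t)=1+r_i-t+\sum_{p'<p}Nq^{-p'-1}(t-t_{i,p'})^+.$$
This is true for $p=0$. If it is true for $p-1$, then
$$\varphi_p(t_{i,p})=Nq^{-p}(t_{i,p}-t_{i,p-1})=q^{-p}N^pr_i.$$
Beyond $t_{i,p}$, the slope of $\varphi_p$ is $-q^{-p}$, and $t_{i,p+1}-t_{i,p}=N^pr_i$. Thus it is true for $p$.

Next, choose a smooth convex function $\chi$ with
$$\chi=0\ \text{ on }(-\infty,0],\qquad0\le\chi'\le1,\qquad t^+-\varepsilon/2\le\chi(t)\le t^+.$$
A mollification of $(t-\varepsilon/4)^+$ will do. Let $F_k$ be obtained from $\bar F_k$ by replacing $(\cdot)^+$ with $\chi$. In each row, the coefficients of these terms sum to at most $1$. Hence
$$F_k\le\bar F_k\le F_k+\tfrac\varepsilon2\mathbf 1.\tag{3.4}$$

Take $X_0=0$ and $Y_0=B_K$. Each $F_k$ is entrywise convex and has a monotone nondecreasing derivative of norm at most $2$. The matrix $-F_k'[X]$ is a lower bidiagonal Z-matrix with a positive diagonal, so its inverse is nonnegative. Moreover, $\mathbf 1\le F_k(0)\le2\cdot\mathbf 1$ and $F_k(Y_0)\le\bar F_K(B_K)=0$. Thus (A), (Z), and (M) hold, and
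$$\kappa(F_k)\le2(1+r_1q^d)\le\kappa.$$
Since $F_k(B_k)\le0$, the minimal solution for $F_k$ is at most $B_k$. By (3.3), $F_k$ and $F_K$ have the same values and derivatives on $[0,B_{k-1}]$.

Run a method from below on $F_K$, with its random choices fixed. Let $W_k$ be the point chosen after $k$ evaluations, either for evaluation or as the output. We claim that $W_k\le B_{k-1}$ for $k\le K$. This holds for $W_0=0$. If $W_0,\dots,W_k\le B_{k-1}$, then the method receives the same answers for $F_k$ as for $F_K$. Therefore $W_{k+1}$ lies below the minimal solution for $F_k$, and $W_{k+1}\le B_k$. In particular, after at most $K$ evaluations, the last entry of the output is at most $t_{N,d}$.

It remains to estimate $S_\varepsilon$ for $F_K$. By (3.4), $\bar F_K(S_\varepsilon)\le\frac52\varepsilon\mathbf 1$. The convex function $\bar F_K$ has the derivative $-q^{-d}(I-J)$ at its zero $B_K$, where $J$ has ones on the subdiagonal and zeros elsewhere. Thus
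$$q^{-d}(I-J)(B_K-S_\varepsilon)\le\tfrac52\varepsilon\mathbf 1.$$
Adding the rows gives $t_{N,d+1}-[S_\varepsilon]_N\le\frac52\varepsilon Nq^d$. On the other hand, $(N/q)^N\ge1/e$ gives
$$t_{N,d+1}-t_{N,d}=q^d(N/q)^{dN}r_1\ge3\varepsilon Nq^d.$$
Hence $[S_\varepsilon]_N>t_{N,d}$, and at least $K+1=N(d+1)>N\nu$ evaluations are needed. □

## 4 Relaxed Newton method with memory

We now assume (Z) only. The method keeps the earlier tangent planes, as in Kelley (1960), and distinguishes serious steps from null steps, as bundle methods do (Hiriart-Urruty and Lemaréchal 1993).

The region in which evaluations are known to be below $S$ grows during the iteration, possibly in one entry at a time. A plain volume estimate allows a loss of $2^N$ each time one side of this region doubles. The next lemma, which is the main new tool, reduces the loss to a power of $N$.

Put $\gamma=2\log(eN)$. For a closed convex set $C\subset\mathbb R_+^N$ with nonempty interior and a vector $h>0$, let
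$$I(C,h)=\int_C\exp\Big(-\gamma\sum_{i=1}^Nz_i/h_i\Big)\,dz.$$
Let $\mu_{C,h}$ be the probability measure on $C$ whose density is proportional to this integrand.

**Lemma 4.1** *Suppose that $C$ is closed under $\wedge$ and contains $h/2$ and $h$. Then*
$$\int\sum_{i=1}^N\left(\frac{z_i}{h_i}-1\right)^+d\mu_{C,h}\le\frac15.\tag{4.1}$$

*Proof* By scaling the coordinates, we may assume that $h=\mathbf 1$. Write $\mathbb E$ for the integral with respect to $\mu=\mu_{C,h}$. For $\frac12\le\tau\le1$, put
$$D_\tau(z)=\sum_i(z_i-\tau)^+,\qquad n_\tau(z)=\#\{i:z_i>\tau\}.$$
For $0<\lambda<1$, consider the map
$$\Phi(z)=\lambda z+(1-\lambda)(z\wedge\tau\mathbf 1).$$
Since $\tau\mathbf 1\in C$, the hypotheses give $\Phi(C)\subset C$. The map is injective and piecewise affine, with Jacobian determinant $\lambda^{n_\tau(z)}$. It lowers the sum of the entries by $(1-\lambda)D_\tau(z)$. By a change of variables and Jensen's inequality,
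$$1\ge\mu(\Phi(C))=\mathbb E\big[\lambda^{n_\tau}e^{\gamma(1-\lambda)D_\tau}\big]\ge\exp\big(\log\lambda\cdot\mathbb En_\tau+\gamma(1-\lambda)\mathbb ED_\tau\big).$$
Taking logarithms, dividing by $1-\lambda$, and letting $\lambda\uparrow1$, we obtain
$$\gamma\,\mathbb ED_\tau\le\mathbb En_\tau.\tag{4.2}$$

The function $\psi(\tau)=\mathbb ED_\tau=\sum_i\int_\tau^\infty\mu\{z_i>t\}\,dt$ has the derivative $-\mathbb En_\tau$. Thus (4.2) yields $\psi'\le-\gamma\psi$ on $[\frac12,1]$, and also $\psi(\frac12)\le N/\gamma$. Therefore
$$\psi(1)\le\frac N\gamma e^{-\gamma/2}=\frac1{e\gamma}<\frac15.\qquad\square$$

For general convex sets, Kalai and Vempala (2006) used a dilation to bound the mean of the whole exponent. Closure under $\wedge$ lets us dilate only the large entries, and this controls every entry separately.

We call a point *central* for a probability measure if every closed half-space containing it has measure at least $1/4$. By Theorem 1.4, the mean of $\mu_{C,h}$ is central.

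**Corollary 4.2** *Under the hypotheses of Lemma 4.1, the following hold.*

1. *Every central point $z$ of $\mu_{C,h}$ satisfies $z\in C$ and $z\le2h$.*
2. *If $\hat h\ge h$ and $\hat h/2,\hat h\in C$, then $I(C,\hat h)\le I(C,h)\prod_i(\hat h_i/h_i)^{6\gamma/5}$.*

*Proof* A point outside $C$ lies in a closed half-space of measure zero. By (4.1), the half-space $\{z_i\ge2h_i\}$ has measure at most $1/5$. This proves (1).

For (2), put $h(t)=(1-t)h+t\hat h$ for $0\le t\le1$. By convexity, Lemma 4.1 applies to $h(t)$. So the mean of $z_i$ under $\mu_{C,h(t)}$ is at most $\frac65h_i(t)$, and
$$\frac d{dt}\log I(C,h(t))=\gamma\sum_i\frac{\hat h_i-h_i}{h_i(t)^2}\int z_i\,d\mu_{C,h(t)}\le\frac{6\gamma}5\sum_i\frac d{dt}\log h_i(t).$$
Integration over $[0,1]$ gives (2). □

**The method.** Put $s_0=1$ and $W_0=X_0$, and evaluate at $W_0$. For $k=0,1,2,\dots$, define
$$P_k(\sigma)=\{Z\ge X_k:\ T_{W_j}(Z)\le\sigma F(X_0)\text{ for }0\le j\le k\},$$
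and perform the following steps.

1. Let $U_k$ be the least element of $P_k(0)$, and put $H_k=U_k-X_k$.
2. Put $C_k=P_k(s_k/2)-X_k$, and choose a central point $E_k$ of $\mu_{C_k,H_k}$.
3. Evaluate at $W_{k+1}=X_k+\frac14E_k$.
4. If $F(W_{k+1})\le\frac78s_kF(X_0)$, put $X_{k+1}=W_{k+1}$ and $s_{k+1}=\frac78s_k$ (a *serious step*). Otherwise, put $X_{k+1}=X_k$ and $s_{k+1}=s_k$ (a *null step*).

The vector $H_0$ is the ordinary Newton correction, and $H_k$ is its analogue for all stored tangent planes. We will see that $0\le E_k\le2H_k$. Thus, step 3 relaxes $H_k$ with a separate parameter in $[0,\frac12]$ for each entry. The method uses none of $L$, $Y_0$, $\kappa$, and $\varepsilon$.

Let $a_k$ be the number of serious steps among the first $k$ steps, so that $s_k=(7/8)^{a_k}$.

**Lemma 4.3** *Suppose that (A), (Z), and (2.1) hold. Then the method is well defined, and for all $k$,*
$$X_k,W_k\in[0,S],\qquad F(X_k)\le s_k\mathbf 1,\qquad X_k\in P_k(s_k),\qquad2^{-a_k}\mathbf 1\le H_k\le\kappa\mathbf 1.\tag{4.3}$$
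*The pair $(C_k,H_k)$ satisfies the hypotheses of Lemma 4.1. Moreover, with $\hat H_k=U_{k+1}-X_k$,*
$$X_k\le W_{k+1}\le X_k+\tfrac12H_k,\qquad\hat H_k\ge H_k.\tag{4.4}$$
*We have $H_{k+1}=\hat H_k$ after a null step, and $\frac12\hat H_k\le H_{k+1}\le\hat H_k$ after a serious step.*

*Proof* Suppose that $X_k,W_0,\dots,W_k\in[0,S]$. By (1.1), $S\in P_k(0)$. This set is closed, bounded below, and closed under $\wedge$ by Lemma 2.1. So a minimizer of the sum of the entries is its least element $U_k$, and $U_k\le S$. In particular, $H_k\le\kappa\mathbf 1$.

For $k=0$, we have $\mathbf 1\le A[0]U_0\le U_0$, because $A[0]$ is a Z-matrix with diagonal entries at most $1$. The other assertions in (4.3) are clear for $k=0$.

Suppose that (4.3) holds up to $k$. Since $X_k\in P_k(s_k)$ and $U_k\in P_k(0)$, the set $C_k$ contains $H_k/2$ and $H_k$. It is closed, convex, and closed under $\wedge$. By (2.1),
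$$H_k+[0,s_k/2]^N\subset C_k,\tag{4.5}$$
so it has nonempty interior. Corollary 4.2 gives $E_k\in C_k$ and $E_k\le2H_k$. This proves the first part of (4.4), and hence $W_{k+1}\le U_k\le S$.

Since $P_{k+1}(0)\subset P_k(0)$, we have $U_{k+1}\ge U_k$. The assertions about $\hat H_k$ and $H_{k+1}$ follow, and so does the lower bound for $H_{k+1}$ in (4.3). Step 4 ensures that $F(X_{k+1})\le s_{k+1}\mathbf 1$.

It remains to show that $X_{k+1}\in P_{k+1}(s_{k+1})$. After a null step, the only new constraint holds because $T_{W_{k+1}}(X_k)\le F(X_k)\le s_k\mathbf 1$. After a serious step, for $j\le k$,
$$T_{W_j}(X_{k+1})=\tfrac34T_{W_j}(X_k)+\tfrac14T_{W_j}(X_k+E_k)\le\tfrac78s_k\mathbf 1,$$
and $T_{W_{k+1}}(X_{k+1})=F(X_{k+1})\le s_{k+1}\mathbf 1$. □

We can now prove the upper bound for the class (Z).

**Theorem 4.4** *Suppose that (A) and (Z) hold and $\kappa(F)\le\kappa$. Then the method evaluates only in $[X_0,S]$, the sequence $\{X_k\}$ is monotone nondecreasing and converges to $S$, and*
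$$F(X_k)\le s_kF(X_0),\qquad s_k\le2\kappa\exp\left(-\frac k{120\,N\log(eN)}\right).\tag{4.6}$$

*Proof* Assume (2.1), and put
$$I_k=I(C_k,H_k),\qquad\pi_k=\prod_i\frac{[\hat H_k]_i}{[H_k]_i}\ge1.$$
Since $U_{k+1}\in P_k(0)$ and $X_k\in P_k(s_k)$, the set $C_k$ contains $\hat H_k/2$ and $\hat H_k$. By Corollary 4.2,
$$I(C_k,\hat H_k)\le\pi_k^{6\gamma/5}I_k.\tag{4.7}$$

Suppose first that step $k$ is null, and write $T=T_{W_{k+1}}$. There is an index $i$ with $[F(W_{k+1})]_i>\frac78s_k$. Since $W_{k+1}\ge X_k$, we have $T(X_k)\le F(X_k)\le s_k\mathbf 1$. Therefore
$$[T(X_k+E_k)]_i=4[F(W_{k+1})]_i-3[T(X_k)]_i>\tfrac12s_k.$$
Thus, some closed half-space containing $E_k$ is disjoint from $C_{k+1}\subset C_k$. Since $E_k$ is central, this half-space contributes at least $I_k/4$ to $I(C_k,H_k)$. Since $\hat H_k\ge H_k$, it contributes at least as much to $I(C_k,\hat H_k)$. From (4.7) and $H_{k+1}=\hat H_k$,
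$$I_{k+1}\le\big(\pi_k^{6\gamma/5}-\tfrac14\big)I_k\le\tfrac34\,\pi_k^{8\gamma/5}I_k.\tag{4.8}$$
Here we used Bernoulli's inequality $\rho-\frac14\le\frac34\rho^{4/3}$ for $\rho\ge1$.

Suppose next that step $k$ is serious. Let $Z\in P_{k+1}(s_{k+1}/2)$, which is a subset of $P_k(s_k/2)$. By Lemma 4.3,
$$\sum_i\frac{[Z-X_{k+1}]_i}{[H_{k+1}]_i}\ge\sum_i\frac{[Z-X_{k+1}]_i}{[\hat H_k]_i}\ge\sum_i\frac{[Z-X_k]_i}{[\hat H_k]_i}-\frac N2.$$
Hence, by (4.7),
$$I_{k+1}\le e^{\gamma N/2}I(C_k,\hat H_k)\le e^{\gamma N/2}\pi_k^{8\gamma/5}I_k.\tag{4.9}$$

Now fix $k$, and put $a=a_k$ and $b=k-a$. In step $j$, the product of the entries of $H_j$ is multiplied by $\pi_j$ if the step is null, and by at least $2^{-N}\pi_j$ if it is serious. This product is initially at least $1$ and is always at most $\kappa^N$. So
$$\sum_{j<k}\log\pi_j\le N\log\kappa+aN\log2.\tag{4.10}$$

Integration over all of $\mathbb R_+^N$ gives $I_0\le\kappa^N$. By (4.5), $C_k$ contains the cube $H_k+[0,2^{-a-1}]^N$. By (4.3), the points of this cube are at most $2H_k$. Hence
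$$I_k\ge2^{-(a+1)N}e^{-2\gamma N}.$$
Combining these two bounds with (4.8), (4.9), and (4.10), we obtain
$$b\log\tfrac43\le\tfrac85\gamma N(\log\kappa+a\log2)+\tfrac12a\gamma N+N\log\kappa+(a+1)N\log2+2\gamma N.$$
Since $\gamma\ge2$, the right side is at most $\gamma N(2.1\log\kappa+2a+2.4)$. Using $\log\frac43>\frac27$ and $\log\frac87>\frac2{15}$, we get
$$k=a+b\le\gamma N(8\log\kappa+8a+9)\le60\,\gamma N\log\frac{2\kappa}{s_k}.$$
This is (4.6). Finally, $S_{s_k}\le X_k\le S$ and $s_k\to0$, so $X_k\to S$ by Lemma 2.2. □

The rate in (4.6) depends only on $N$. If $A[S]$ has a nonnegative inverse, then (1.1) also gives the error bound
$$0\le S-X_k\le s_kA[S]^{-1}F(X_0).$$

After the first evaluation, it suffices to store one violated row of $T_{W_{k+1}}$ at each null step, since the proof uses no other new row. Each step requires a linear program and a central point of an explicitly given log-concave measure. Such points can be approximated by sampling (Lovász and Vempala 2007), but we do not analyze this work here.

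The strict inequality $F(X_0)>0$ can be removed when crude bounds are known.

**Corollary 4.5** *Suppose that (A) and (Z) hold with $F(X_0)\ge0$ in place of $F(X_0)>0$. Suppose also that $L>0$ and $R>0$ with $R\ge\|Y_0-X_0\|$ are known. Then $F(X)=0$ has a minimal solution $S$ in $[X_0,Y_0]$, and $k+1$ evaluations in $[X_0,S]$ yield a point $X\in[X_0,S]$ with*
$$F(X)\le16\,LR\exp\left(-\frac k{120\,N\log(eN)}\right)\mathbf 1.$$

*Proof* Assume that $X_0=0$, and put $f(X)=F(X)+LX$. The matrices $f'[X]=F'[X]+LI$ are nonnegative, so $f$ is monotone nondecreasing. On $[-R\mathbf 1,Y_0]$, define
$$\tilde F(X)=f(X^+)-LX,\qquad\tilde F'[X]=f'[X^+]D_X-LI,$$
where $D_X$ is diagonal with $i$th entry $1$ if $[X]_i\ge0$ and $0$ otherwise.

If $X$ and $Y$ are comparable, so are $X^+$ and $Y^+$, and $Y^+-X^+\ge D_X(Y-X)$. Thus $\tilde F$ satisfies (1.1) and (Z), with $\|\tilde F'\|\le2L$. Also, $0\le F(0)\le A[0]Y_0\le LR\mathbf 1$. Hence
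$$LR\mathbf 1\le\tilde F(-R\mathbf 1)\le2LR\mathbf 1,\qquad\kappa(\tilde F)\le4.$$

If $\tilde F(X)\le0$, then $LX\ge f(0)\ge0$. So $\tilde F$ and $F$ have the same solutions. Apply Theorem 4.4 to $\tilde F$, and take $X=X_k^+$. The assertion follows from $F(X_k^+)\le\tilde F(X_k)$. □

### 4.1 Examples

The following examples illustrate the hypotheses. We report no numerical experiments.

**Example 4.6** Consider the Riccati equation
$$F(X)=XCX-XD-AX+B=0,$$
where $B,C\ge0$, $A$ and $D$ are Z-matrices, and a nonnegative solution $Y_0$ exists. Take $X_0=0$. The remainder in (1.1) is $HCH$ with $H=Y-X$, and it is nonnegative for comparable $X,Y$. The derivative is monotone nondecreasing and has nonnegative off-diagonal entries. If $B>0$, then (A), (Z), and (M) hold, whether or not the derivative at $S$ is singular. If $B$ has zero entries, Corollary 4.5 applies.

**Example 4.7** Let $F$ be the entrywise maximum of finitely many functions satisfying (1.1) and (Z). Taking each row of $F'[X]$ from a function that attains the maximum, we see that $F$ satisfies (1.1) and (Z) as well. Thus, Theorem 4.4 applies to Riccati equations and Markovian binary tree equations with entrywise controls, provided that $F(X_0)>0\ge F(Y_0)$. Their derivatives need not be monotone, and the inequality $F\le0$ need not define a convex set.

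For instance, on $[0,(8,8,63)^T]$, let
$$F(x)=\big(2-x_1,\ \ 2-x_2,\ \ \max\{1,x_1x_2-1\}-x_3\big)^T.$$
The set $\{F\le0\}$ contains $(2,4,7)$ and $(4,2,7)$, but not their midpoint. It contains $(2,2,3)$ and $(8,8,63)$, but not their entrywise geometric mean. So it is convex neither in the original nor in logarithmic variables.

## 5 Conclusion

We have bounded the number of evaluations needed to find an $\varepsilon$-solution of an order-convex equation from below. For a monotone derivative, and in the regime of (1.3), this number is asymptotic to $N\log(\kappa/\varepsilon)/\log N$. The Newton method attains it whenever it is defined, so the savings of relaxation cannot affect the leading term of the worst case. When $-F'$ is only assumed to be a Z-matrix, the relaxed Newton method with memory comes within a factor $O(\log^2N)$ of the same number, although the function may be nonconvex and the solution singular.

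We have not removed this logarithmic gap. Our lower bound does not apply to methods that evaluate outside $[X_0,S]$, and it remains open whether the rate (4.6) can be attained with steps as cheap as Newton steps.
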